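# SGD on a Two-Layer Network Can Converge to a Saddle Only in a Doubly Exponentially Small Window of Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

With one-dimensional data, minibatch noise can make stochastic gradient descent (SGD) converge to a local maximum or a strict saddle over a wide window of constant learning rates. We determine how much of this window survives in a scalar-output network. Consider a two-layer network trained one sample at a time on $n$ samples that span $d\ge C\ln^3 n$ dimensions. We prove that (1) the learning rates at which SGD can converge to a point of positive loss occupy logarithmic length at most $\exp(-\exp(cd/\ln^2 n))$, and (2) the window has length at least $\exp(-\exp(Cd\ln d))$ for an explicit dataset of $2d+1$ samples. The upper bound needs no assumption on the conditioning of the data or on the signal-to-noise ratio, and it has a counterpart for deep networks. We also show that (3) with sufficiently many samples, SGD can converge to a strict saddle in every dimension and at arbitrarily small learning rates.

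## 1 Introduction

Ziyin et al. (2022) showed that SGD with a constant learning rate can converge to a local maximum. In their basic example, a scalar parameter is multiplied at each step by a random factor. The mean of the factor exceeds one, but the mean of its logarithm is negative. This requires no fine-tuning: their Corollary 1 gives a window of learning rates whose length is of order one. They also observed convergence to a saddle in a network with one neuron and a scalar input, and asked whether, and under what condition, this happens in larger and deeper networks.

We study this question for scalar-output networks with an increasing analytic activation. The answer depends on the dimension of the data. Once the dimension exceeds a power of the logarithm of the sample size, SGD can be trapped only if the learning rate makes the linearized update of some minibatch almost exactly singular. The required precision is doubly exponential in the dimension. An example shows that this is optimal, up to logarithmic factors in the inner exponent.

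Sec. 2 defines the model, and Sec. 3 reviews earlier work. Sec. 4 gives the example. Sec. 5 states the main results, and Sec. 6 discusses their limits. Appendix A contains the remaining proofs.

## 2 Background

**Notation and Terminology.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The dataset is $(x_i,y_i)_{i\le n}$, with $n\ge2$ and $y_i\in\mathbb R$. Repetitions are allowed. The network is
$$
f(x;\theta)=\sum_{j=1}^m a_j\,\phi\big(u_j\cdot h(x;\psi)\big),\qquad a_j\in\mathbb R,\quad u_j\in\mathbb R^d,
$$
where $\theta=((a_j,u_j)_{j\le m},\psi)$ ranges over a Euclidean space. The activation $\phi$ is real analytic, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi'>0$. Examples are $\tanh$ and the identity. The feature map $h$ represents the lower layers and may be any map that is real analytic in $\psi$. A *two-layer network* has $h(x)=x$ and no $\psi$. The sampled losses are $\hat L_i=\frac12(f(x_i;\theta)-y_i)^2$, and $L$ is their average.

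**Definition 1.** *SGD* with learning rate $\lambda>0$ and batch size $S$ is the iteration
$$\theta_{t+1}=\theta_t-\frac{\lambda}{S}\sum_{k=1}^S\nabla\hat L_{i_{t,k}}(\theta_t),$$
where the indices are independent and uniform on $\{1,\dots,n\}$.

Put $z_i=y_i\,h(x_i;\psi)$, and let $\bar z$ be the average of these vectors over a minibatch. The features are *nondegenerate* at $\psi$ if every $h(x_i;\psi)$ is nonzero and the $z_i$ span $\mathbb R^d$.

Every sampled gradient vanishes when all $a_j$ and $u_j$ are zero. Near such a point, one SGD step multiplies each neuron $w=(a_j,u_j)$, to first order, by $A(\lambda\bar z)$, where
$$
A(z)=\begin{pmatrix}1&z^{\mathsf T}\\ z&I\end{pmatrix},\qquad \det A(z)=1-|z|^2. \tag{1}
$$
Let $\Psi_t$ be the product of $t$ independent copies of this random matrix. Its *Lyapunov exponent* is
$$\gamma=\lim_{t\to\infty}\tfrac1t\,\mathbb E\ln\|\Psi_t\|=\inf_{t}\tfrac1t\,\mathbb E\ln\|\Psi_t\|.$$
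It is also the almost sure limit of $\frac1t\ln\|\Psi_t\|$ (Furstenberg & Kesten, 1960).

For a two-layer network, the Hessian of $L$ at the origin has least eigenvalue $-|\frac1n\sum_i z_i|$. The origin is therefore a strict saddle whenever $\sum_i z_i\neq0$.

**Definition 2.** The origin of a two-layer network *attracts* SGD if $\mathbb P(\theta_t\to0)\to1$ as $\theta_0\to0$. A learning rate is *trapping* if, from a set of initializations of positive Lebesgue measure, SGD converges with positive probability to a point where $L>0$.

The following fact is standard. We include a proof in Sec. A.1.

**Lemma 1.** *For a two-layer network, the origin attracts SGD if $\gamma<0$.*

## 3 Related Works

**Attraction to Saddle Points.** Ziyin et al. (2023) used Lyapunov exponents to study saddles at which the noise vanishes. They derived a signal-to-noise criterion for rank-one dynamics, and the phase diagram of (1) for $d=1$. In continuous time, Chen et al. (2023) proved the collapse of a scalar neuron and gave a sufficient condition for attraction in higher dimension. In that condition, the trace of the diffusion already works against collapse. Chemnitz & Engel (2024) showed that the sign of the exponent decides which regular interpolating minima SGD can reach. Our contribution is to determine the sign for the noncommuting matrices (1), uniformly over datasets.

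**Avoiding Saddle Points.** Classical guarantees need noise that does not vanish at the saddle (Pemantle, 1990; Ge et al., 2015). Qiu et al. (2026) remove this requirement for learning rates that tend to zero. Here the noise vanishes at the saddle, and the learning rate is constant and may be large. We know of no earlier guarantee in this regime that depends on the dataset only through its rank, its size and the norms of its minibatch averages.

**Transience in High Dimension.** It is classical that isotropic noise does not stabilize an equilibrium in dimension three or more (Khasminskii, 2012). Peres et al. (2013) use a linear change of coordinates to prove transience of walks that choose adaptively among a few step laws. Our walk uses a continuum of step sizes, and a single step may be as large as its distance from the origin. Our change of coordinates is a multiscale variant of radial isotropic position (Barthe, 1998; Forster, 2002). Our potential sums over subspaces of increasing dimension, in the spirit of Eskin et al. (1998). Proposition 2 uses a rare matrix to undo a long period of growth, an idea from Kifer (1982).

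## 4 A Warm-up Example

When $d=1$ and $S=1$, the matrix (1) multiplies $a\pm u$ by $1\pm\lambda z_i$. These are two copies of the recursion of Ziyin et al. (2022). If $z_i=\pm1$ with nearly equal frequencies, then $\gamma<0$ for nearly all $\lambda\in(0,\sqrt2)$. A small part of this window survives in every dimension.

**Proposition 1.** *Take the $n=2d+1$ samples $(e_j,\pm1)$ for $j\le d$, with $(e_1,+1)$ included twice. Let $S=1$. For a two-layer network of any width, the origin is a strict saddle, and it attracts SGD whenever*
$$|\lambda-1|\le\exp(-n^{n+1}).$$

*Proof.* We have $\sum_i z_i=e_1\ne0$. The matrix $A(-e_j)A(e_j)$ sets $a$ and the $j$-th coordinate of $u$ to zero and fixes the other coordinates. At $\lambda=1$, the word $e_1,-e_1,\dots,e_d,-e_d$ therefore has product zero. This word has probability $n^{-2d}$.

Let $\delta=\exp(-n^{n+1})$ and $|\lambda-1|\le\delta$. Each factor has norm at most $3$ and is within $\delta$ of its value at $\lambda=1$. The product along the word thus has norm at most $n3^n\delta$. Hence
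$$
\mathbb E\ln\|\Psi_{2d}\|\le n\ln3+n^{-2d}\ln(n\delta)\le n\ln 3+1-n^2<0,
$$
and Lemma 1 applies. $\square$

This trap requires a rare word and almost singular matrices. The next section shows that no dataset of comparable size does much better.

## 5 Main Results

### 5.1 SGD Is Trapped Only at Almost Singular Learning Rates

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let $K=nS$, assume $d\ge C\ln^3K$, and put*
$$
\eta=\exp\big(-\exp(cd/\ln^2K)\big). \tag{2}
$$
*For every $\lambda>0$ and Lebesgue-almost every $\theta_0$, the following holds almost surely. If SGD converges to a point with positive loss and nondegenerate features, then at that point*
$$
\big|1-\lambda^2|\bar z|^2\big|<\eta\quad\text{for some minibatch.}
$$

For two-layer networks, the features do not depend on the limit point.

**Corollary 1.** *Consider a two-layer network of any width. Suppose that all $x_i\neq0$, that the vectors $y_ix_i$ span $\mathbb R^d$, and that $d\ge C\ln^3(nS)$. Then:*

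1. *No $\lambda\le(1-\eta)/\max_i|y_ix_i|$ is trapping.*
2. *The trapping learning rates are covered by intervals of total logarithmic length $\int d\lambda/\lambda\le\sqrt\eta$.*

For $n=2d+1$, $S=1$ and large $d$, Proposition 1 and Corollary 1 place the largest possible logarithmic length between
$$
\exp\big(-\exp(C'd\ln d)\big)\qquad\text{and}\qquad\exp\big(-\exp(c'd/\ln^2d)\big).
$$

*Remark.* No lower bound on the negative curvature is assumed. The corollary holds even if $\sum_i z_i=0$, whereas scalar data with zero mean trap SGD at every small learning rate. The data may also be arbitrarily ill-conditioned, and most of the samples may lie on one line. If all labels are nonzero, one can restrict to the span of the inputs, so that $d$ is simply their rank.

Theorem 1 follows from a statement about random matrices.

**Theorem 2.** *Let $z$ be a random vector whose support is finite and spans $\mathbb R^d$. Suppose that, for an integer $K\ge2$,*
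$$
zz^{\mathsf T}\preceq K\,\mathbb E[zz^{\mathsf T}]\quad\text{almost surely.} \tag{3}
$$
*If $d\ge C\ln^3K$ and $|1-|z|^2|\ge\eta$ almost surely, with $\eta$ as in (2), then the matrices $A(z)$ have a positive Lyapunov exponent.*

*Proof Sketch.* The incoming weights obey $u_{t+1}=u_t+a_tz_{t+1}$. This is a random walk whose step size depends on the past. We first find a linear image of the walk whose steps are spread over about $d/\ln K$ directions at every step size (Sec. A.2). We then construct a potential that measures how close the walk is to random subspaces spanned by samples (Sec. A.3). Whatever the step size, the potential contracts toward the level $\exp(-c_1d/\ln^2K)$.

It follows that, with constant probability, the walk moves outward through exponentially many dyadic scales before it falls back. The logarithmic cost of a failed attempt is only polynomial in $K$ and $\ln(1/\eta)$. Comparing the gain with the cost gives (2). The full proof is in Sec. A.2–A.4. $\square$

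### 5.2 With Enough Samples, SGD May Be Trapped in Any Dimension

Some relation between $d$ and $n$ is necessary.

**Proposition 2.** *For every $d\ge1$ and $\lambda\in(0,1/2]$, there is a finite dataset with $y_i=1$ and $0<|x_i|\le1$, whose inputs span $\mathbb R^d$, with the following property. For a two-layer network of any width and $S=1$, the origin is a strict saddle that attracts SGD.*

The proof is in Sec. A.6. By Corollary 1, every such dataset has more than $\exp((d/C)^{1/3})$ samples.

## 6 Discussion

For two-layer scalar-output networks, a wide trapping window requires data whose rank is polylogarithmic in $nS$. For deeper networks, Theorem 1 leaves one further route to a suboptimal limit: the lower layers may produce degenerate features. We do not exclude this.

The scalar output matters. With $d$ outputs and samples $(e_j,\pm e_j)$, the linearization splits into $d$ scalar problems, and the wide window returns. We also do not treat weight decay, the quadratic activation in the experiment of Ziyin et al. (2022), or the collapse of one neuron while the others keep moving.

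Our constants are large, so the results are asymptotic. Proposition 2 shows that the critical dimension grows with $n$, but we do not know whether $\ln^3n$ is its true order.

## A Delayed Proofs

### A.1 Proof of Lemma 1

Choose $T$ and $\delta>0$ with $\mathbb E\ln(\|\Psi_T\|+\delta)<0$. Any $T$ steps of SGD fix the origin, and their derivative there acts as $\Psi_T$ on each neuron. There are finitely many batch sequences of length $T$. Hence $|\theta_T|\le(\|\Psi_T\|+\delta)|\theta_0|$ on a fixed ball around the origin.

Over successive blocks, these factors are i.i.d. Their partial products tend to zero almost surely, so they have a finite supremum. With probability tending to one as $\theta_0\to0$, every $\theta_{kT}$ therefore stays in the ball and $\theta_{kT}\to0$. The intermediate iterates converge by continuity. $\square$

### A.2 Coordinates That Are Isotropic at Every Step Size

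In Sec. A.2–A.4, $z$ is as in Theorem 2, and maxima over $z$ are taken over its support. Let $\Sigma=\mathbb E[zz^{\mathsf T}]$. Condition (3) says that $z^{\mathsf T}\Sigma^{-1}z\le K$, and taking expectations gives $d\le K$. By increasing $C$, we may therefore assume that $K$ exceeds any given absolute constant. Put
$$\omega(t)=\frac{t}{1+t},\qquad \kappa=\frac{d}{2\ln(1+K)}.$$

**Lemma 2.** *There is a matrix $P$, possibly singular, such that $v=Pz$ satisfies $\max|v|=1$ and*
$$
\mathbb E\,\frac{s(v\cdot\xi)^2}{1+s|v|^2}\le\frac6\kappa\,\Omega(s),\qquad\text{where }\ \Omega(s):=\mathbb E\,\omega(s|v|^2), \tag{4}
$$
*for all $s>0$ and all unit vectors $\xi$.*

*Proof.* For this proof, rescale so that $\max|z|=1$. Write $\Omega_M(s)=\mathbb E\,\omega(s\,z^{\mathsf T}Mz)$. For $R>1$, minimize
$$
\mathcal J(M)=\kappa\int_0^R\ln\big(1+K\Omega_M(s)\big)\frac{ds}{s}-\ln\det M\qquad\text{over }0\prec M\preceq I.
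$$
The integral is continuous and nonnegative, so a minimizer $M_R$ exists.

The perturbation $M_R^{1/2}(I-t\xi\xi^{\mathsf T})M_R^{1/2}$ is feasible for $0\le t<1$. Its derivative at $t=0$ gives, with $v=M_R^{1/2}z$,
$$
\kappa\int_0^R\frac{K}{1+K\Omega_{M_R}(s)}\;\mathbb E\,\frac{(v\cdot\xi)^2}{(1+s|v|^2)^2}\,ds\le1.
$$
Restrict the integral to an initial interval and use that $\Omega_{M_R}$ is increasing. For $s\le R$, we obtain
$$
\mathbb E\,\frac{s(v\cdot\xi)^2}{1+s|v|^2}\le\frac1\kappa\Big(\frac1K+\mathbb E\,\omega(s|v|^2)\Big). \tag{5}
$$

Next,
$$-d\ln\|M_R\|\le\mathcal J(M_R)\le\mathcal J(I)\le\kappa K+\tfrac d2\ln R,$$
so $R\|M_R\|\to\infty$ as $R\to\infty$. Let $\beta_R=\max z^{\mathsf T}M_Rz$, which is at least $\|M_R\|/\|\Sigma^{-1}\|$. The matrices $P_R=(M_R/\beta_R)^{1/2}$ are bounded. Moreover, $v=P_Rz$ satisfies (5) for $s\le\beta_RR$, and $\beta_RR\to\infty$. Any limit point $P$ thus gives $\max|v|=1$ and (5) for all $s>0$.

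By (3), $\Omega(1)\ge\frac12\mathbb E|v|^2\ge1/(2K)$. For $s\ge1$, the right side of (5) is therefore at most $3\Omega(s)/\kappa$. For $s<1$, the left side of (4) is at most $2s$ times its value at $1$. It is thus at most $6s\Omega(1)/\kappa$, and $s\Omega(1)\le\Omega(s)$ by concavity. $\square$

Fix this $P$. Since $\Omega$ is increasing and concave,
$$
\frac{\min(1,s)}{2K}\le\Omega(s)\le1,\qquad\Omega(4s)\le4\Omega(s). \tag{6}
$$
Summing (4) over an orthonormal basis of a subspace $V$ gives
$$
\mathbb E\,\omega\big(s\operatorname{dist}(v,V)^2\big)\ge\mathbb E\,\frac{s\operatorname{dist}(v,V)^2}{1+s|v|^2}\ge\frac{\Omega(s)}2\qquad\text{if }\dim V\le\frac\kappa{12}. \tag{7}
$$

### A.3 One Potential for All Step Sizes

**Lemma 3.** *There are an absolute constant $c_1\in(0,1]$, a subspace $V_0$ containing $\mathbb Ev$, and a function $\Phi$ with*
$$e^{-\operatorname{dist}(x,V_0)^2}\le\Phi(x)\le K$$
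*such that, for all $x\in\mathbb R^d$ and $\alpha\in\mathbb R$,*
$$
\mathbb E\,\Phi(x+\alpha v)\le\Phi(x)-\frac{\Omega(\alpha^2)}{16}\big(\Phi(x)-\varepsilon\big),\qquad\varepsilon:=e^{-c_1d/\ln^2K}. \tag{8}
$$

*Proof.* **Step 1: two scalar inequalities.** Let $g(t)=e^{-t^2}$ and $\Delta=1-g$. We have $\omega(t^2)\le\Delta(t)$, and $\omega$ is increasing and subadditive. Hence $\omega(b^2)\le2\Delta(t)+2\Delta(t+b)$, which gives
$$
g(t+b)-g(t)\le2\Delta(t)-\tfrac12\omega(b^2)\qquad\text{for all }t,b. \tag{9}
$$
Since $t^2e^{-t^2}\le\Delta(t)$, we also have $g''\le-2+6\Delta$. Subadditivity of $x\mapsto1-e^{-x}$ gives $\Delta(t+\tau b)\le3\Delta(t)+\frac32\tau^2b^2$. For $|b|\le1$, Taylor's formula now yields
$$
\begin{aligned}
g(t+b)-g(t)-g'(t)b&=b^2\int_0^1(1-\tau)\,g''(t+\tau b)\,d\tau\\
&\le b^2\big(9\Delta(t)-\tfrac14\big)\le18\,\omega(b^2)\Delta(t)-\tfrac14\omega(b^2).
\end{aligned} \tag{10}
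$$

**Step 2: a short list of scales.** Interpret $\omega(\infty\cdot|v|^2)$ as $\mathbf 1_{v\ne0}$. By (6) and continuity, there are scales $1=s_1<\dots<s_\ell=\infty$ with
$$\Omega(s_{j+1})\le2\Omega(s_j),\qquad\ell\le2+\log_2(2K).$$
Call $v$ *$j$-short* if $s_j|v|^2\le1$; for $j=\ell$, this means $v=0$. Let $V_0$ be the span of the $\ell$ vectors $\mathbb E[v\,\mathbf 1_{v\text{ is }j\text{-short}}]$. The first of these is $\mathbb Ev$. Let $\pi$ be the probability law whose density with respect to the law of $v$ is
$$
p(v)=\frac1\ell\sum_{j=1}^{\ell}\frac{\omega(s_j|v|^2)}{\Omega(s_j)}.
$$

Fix $s=\alpha^2>0$, and let $j$ be the least index with $s\le s_j$. Put $q(v)=\omega(s|v|^2)$ if $v$ is $j$-short, and $q(v)=1$ otherwise. We claim that
$$
q(v)\le4\ell\,\Omega(s)\,p(v). \tag{11}
$$
If $j\ge2$, then $q(v)\le2\omega(s_j|v|^2)$ and $\Omega(s_j)\le2\Omega(s)$. If $j=1$, then $q(v)\le2s\,\omega(|v|^2)$ and $s\Omega(1)\le\Omega(s)$. Both cases give (11).

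**Step 3: one subspace.** Let $V\supseteq V_0$ have dimension at most $\kappa/12$, and put $G_V(x)=e^{-\operatorname{dist}(x,V)^2}$. Write $V+v$ for the span of $V$ and $v$.

Suppose $v\notin V$. Let $t$ be the coordinate of $x$ along the projection of $v$ onto $V^\perp$, and let $b=\alpha\operatorname{dist}(v,V)$. Then
$$G_V(x)=g(t)\,G_{V+v}(x),\qquad G_V(x+\alpha v)=g(t+b)\,G_{V+v}(x).$$
Apply (10) if $v$ is $j$-short, and (9) otherwise. Using $G_{V+v}\ge G_V$, we get
$$
\begin{aligned}
G_V(x+\alpha v)-G_V(x)\le{}&\alpha\,\nabla G_V(x)\cdot v\,\mathbf 1_{v\text{ is }j\text{-short}}+18\,q(v)\big(G_{V+v}(x)-G_V(x)\big)\\
&-\tfrac14\,\omega\big(s\operatorname{dist}(v,V)^2\big)\,G_V(x).
\end{aligned}
$$
This also holds for $v\in V$, where all terms vanish.

The first term on the right has mean zero, because $\nabla G_V\perp V_0$. With $\Lambda=72\ell$, inequalities (7) and (11) give
$$
\mathbb E\,G_V(x+\alpha v)-G_V(x)\le\Omega(s)\Big[\Lambda\big(\mathbb E_{v\sim\pi}G_{V+v}(x)-G_V(x)\big)-\tfrac18G_V(x)\Big]. \tag{12}
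$$

**Step 4: summing over dimensions.** Draw $v_1,v_2,\dots$ independently from $\pi$. Put $V_k=V_0+v_1+\dots+v_k$ and $F_k(x)=\mathbb E\,G_{V_k}(x)$. These functions do not depend on $\alpha$. Define
$$
H=\lfloor\kappa/12\rfloor-\ell,\qquad\vartheta=\frac{16\Lambda}{16\Lambda+1},\qquad\Phi=\sum_{k=0}^{H-1}\vartheta^kF_k.
$$
For large $C$, we have $H-1\ge\kappa/24$ and $F_0\le\Phi\le16\Lambda+1\le K$.

Average (12) over $V=V_k$ and sum with weights $\vartheta^k$. Since
$$
\Lambda\sum_{k<H}\vartheta^k(F_{k+1}-F_k)\le\Lambda(\vartheta^{-1}-1)\Phi+\Lambda\vartheta^{H-1}=\frac{\Phi}{16}+\Lambda\vartheta^{H-1},
$$
we obtain (8) with $16\Lambda\vartheta^{H-1}$ in place of $\varepsilon$. Finally, $\Lambda=O(\ln K)$ and $H-1\ge d/(48\ln(1+K))$. As $d\ge C\ln^3K$, this gives $16\Lambda\vartheta^{H-1}\le e^{-c_1d/\ln^2K}$, with $c_1$ independent of $C$ once $C$ is large. $\square$

### A.4 Proof of Theorem 2

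Set $c=c_1/2$ and $X=\ln(1/\eta)=\varepsilon^{-1/2}$. Since $X\ge K^{cC}$, we may assume that $X\ge5K^7$. Let $\sigma=\max|z|$.

**Very large steps.** Suppose $\ln\sigma>2KX$. By (3), $\mathbb E|z|^2\ge\sigma^2/K$, so $|z|^2\ge\sigma^2/(2K)$ with probability at least $1/(2K)$. On this event, $\ln|1-|z|^2|>2KX$. Off it, this logarithm is at least $-X$. Therefore $(d+1)\gamma\ge\mathbb E\ln|\det A(z)|>0$.

From now on, assume $\ln\sigma\le2KX$. Then
$$
D:=\ln\Big(1+\frac{2(1+\sigma^2)}{\eta}\Big)\qquad\text{satisfies}\qquad1\le D\le5KX\le\frac1{K^6\varepsilon}. \tag{13}
$$

**Norms.** For $w=(a,u)$, define
$$
N(w)=\max\big(|a|,\max_z|z\cdot u|\big),\qquad\rho(w)=\operatorname{dist}(Pu,V_0),\qquad Z=\max(N,\rho).
$$
Both $N$ and $Z$ are norms. If $(a',u')=A(z)(a,u)$, then
$$a=\frac{a'-z\cdot u'}{1-|z|^2},\qquad u=u'-az.$$
Thus $|a|\le2N(w')/\eta$, and one step reduces each of $N$ and $Z$ by a factor of at most $e^{D}$.

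**Clocks.** Let $w_t=(a_t,u_t)=\Psi_tw_0$ with $Z(w_0)=1$, and let $\mathcal F_t$ be the natural filtration. Write $N_t$, $\rho_t$ and $Z_t$ for the values at $w_t$. For $r>0$, define the *clock at scale $r$* by
$$
Q_r(t)=\sum_{k<t}\Omega(a_k^2/r^2).
$$
Its increments are at most $1$, and $Q_r(t+1)$ is $\mathcal F_t$-measurable.

Since $a_{t+1}-a_t=z_{t+1}\cdot u_t$, condition (3) gives $a_t^2+\mathbb E[a_{t+1}^2\mid\mathcal F_t]\ge N_t^2/(2K)$. Both $|a_t|$ and $|a_{t+1}|$ are at most $2N_t$. For $|a|\le2N_t$, inequality (6) gives $\Omega(a^2/r^2)\ge a^2\min(1,N_t^2/r^2)/(8KN_t^2)$. Hence
$$
\mathbb E\big[Q_r(t+2)-Q_r(t)\mid\mathcal F_t\big]\ge\frac{\min(1,N_t^2/r^2)}{16K^2}. \tag{14}
$$

We use the parameters
$$T=32K,\qquad B=4DK^4,\qquad r_j=2^je^{-B},\qquad J=\lceil15B\rceil.$$
Note that $r_J>e^{9B}$.

**Step 1.** *With probability at least $3/4$, we have $Z_t\ge r_0$ whenever $Q_{r_0}(t)<T$.*

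Let $\tau_1$ be the first time that $N_t\ge\sqrt{r_0}$, and $\tau_2$ the first time that $Q_{r_0}(t)\ge T$.

If $\tau_1>0$, then $\rho_0=1$. For $t<\tau_1$, we have $a_t^2<r_0$, so $\Omega(a_t^2/r_0^2)\ge a_t^2/(2Kr_0)$. Therefore
$$\sum_{t<\tau_1\wedge\tau_2}a_t^2\le2Kr_0(T+1).$$
The projection of $Pu_t$ onto $V_0^\perp$ is a martingale, because $\mathbb Ev\in V_0$. Its increments have norm at most $|a_t|$. By Doob's inequality, $\rho_t\ge1/2$ for all $t<\tau_1\wedge\tau_2$, except with probability at most $8Kr_0(T+1)\le1/8$.

If $\tau_1<\infty$, then $N_t\ge r_0$ during the next $B/(2D)=2K^4$ steps. By (14), each of these $K^4$ pairs of steps advances $Q_{r_0}$ by at least $1/(16K^2)$ in conditional expectation. Stop after the first pair at which the total advance reaches $T$, or after the last pair. By optional stopping, the expected number of pairs used is at most $16K^2(T+2)$. So $\tau_2\le\tau_1+2K^4$, except with probability at most $16K^2(T+2)/K^4\le1/8$. The two estimates prove Step 1.

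**Step 2.** *For each $r>0$, the probability that $\rho_t<r$ at some time with $T\le Q_r(t)\le4T$ is at most $25K\varepsilon$.*

Let $\chi(q)=\min(1,e^{(q-T)/16})$. It satisfies $\chi(q+b)(1-b/16)\le\chi(q)$ for $0\le b\le1$. Apply (8) with $x=Pu_t/r$ and $\alpha=a_t/r$. It shows that
$$
\chi\big(Q_r(t)\big)\,\Phi(Pu_t/r)+\frac{\varepsilon}{16}\big(4T+1-Q_r(t)\big),
$$
stopped when $Q_r$ first exceeds $4T$, is a nonnegative supermartingale. Since $\varepsilon\ge e^{-K}$, its initial value is at most
$$Ke^{-2K}+\varepsilon(4T+1)/16\le9K\varepsilon.$$
On the event in question, it exceeds $1/e$. The maximal inequality proves Step 2.

**Step 3.** *With probability at least $1/2$, $Z_t$ exceeds $e^{9B}$ before it falls below $r_0$.*

Apply Step 2 at $r_0,\dots,r_J$. By (13), the total failure probability is at most
$$16B\cdot25K\varepsilon=1600DK^5\varepsilon\le1/4.$$
Work outside these failure events and that of Step 1.

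Let $\tau$ be the first time that $Q_{r_J}(t)\ge T$, and consider a finite $t\le\tau$. If $Q_{r_0}(t)<T$, then $Z_t\ge r_0$ by Step 1. Otherwise, let $j\le J$ be the largest index with $Q_{r_j}(t)\ge T$. If $j<J$, then (6) gives $Q_{r_j}(t)\le4Q_{r_{j+1}}(t)<4T$. If $j=J$, then $t=\tau$ and $Q_{r_J}(t)\le T+1$. In both cases, Step 2 gives $Z_t\ge\rho_t\ge r_j$.

Thus $Z_t\ge r_0$ up to time $\tau$, and $Z_\tau\ge r_J$ if $\tau$ is finite. If $\tau=\infty$, then $N_t$ stays bounded away from zero, by equivalence of norms. Inequality (14) and the conditional Borel–Cantelli lemma for bounded increments then force $Q_{r_J}(t)\to\infty$ almost surely. This contradicts $\tau=\infty$, so Step 3 follows.

**Step 4: a positive exponent.** Consider the event that $Z_t>e^{9B}$ at some $t\le t_0$, with $Z>r_0/2$ until then. Its probability is lower semicontinuous in $w_0$ and increases with $t_0$ to a limit of at least $1/2$. By compactness, some $t_0$ makes it greater than $1/3$ for every $w_0$ with $Z(w_0)=1$.

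Stop when $Z_t>e^{9B}$, when $Z_t\le r_0/2$, or at time $t_0$, whichever comes first. At this time, $\ln Z\ge-B-\ln2-D\ge-2B$. Hence $\mathbb E\ln Z\ge3B-2B=B$.

Rescale and repeat. Each stage lasts at most $t_0$ steps and changes $\ln Z$ by a bounded amount, with conditional mean at least $B$. The strong law for bounded martingale differences gives $\gamma\ge B/t_0>0$. $\square$

### A.5 Proofs of Theorem 1 and Corollary 1

We use the following known result (Furstenberg & Kifer, 1983; see also Benoist & Quint, 2016, Ch. 4). For i.i.d. products of finitely many invertible matrices with no common nontrivial invariant subspace, $\frac1t\mathbb E\ln|\Psi_tw|\to\gamma$ uniformly over unit vectors $w$.

**Possible limits.** Almost surely, for each $i$, the batch made of $S$ copies of sample $i$ occurs infinitely often. Hence every $\nabla\hat L_i$ vanishes at any limit of SGD.

Suppose that a limit has positive loss and nondegenerate features, and choose a sample with a nonzero residual. Its gradient in $u_j$ vanishes only if $a_j=0$. So all $a_j$ vanish, and $f=0$. The gradients in $a_j$ now give $y_i\phi(u_j\cdot h(x_i;\psi))=0$ for every $i$. Thus $u_j\cdot z_i=0$ for every $i$, and $u_j=0$. The limit has the form $\theta^*=(0,\psi^*)$.

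Call such a point *good* if its features are nondegenerate and $|1-\lambda^2|\bar z|^2|\ge\eta$ for every minibatch. We must exclude convergence to good points, and we may assume that one exists.

**Linear instability.** Fix a good point, and let $\Sigma_1=\frac1n\sum_iz_iz_i^{\mathsf T}$. By convexity, $\bar z\bar z^{\mathsf T}\preceq n\Sigma_1$. By independence, $\mathbb E[\bar z\bar z^{\mathsf T}]\succeq\Sigma_1/S$. So $z=\lambda\bar z$ satisfies (3) with $K=nS$, and Theorem 2 gives $\gamma>0$.

Let $W\ne\{0\}$ be a common invariant subspace of the matrices $A(\lambda\bar z)$. By linearity, $W$ is invariant under $(a,u)\mapsto(z\cdot u,az)$ for every $z\in\mathbb R^d$. If $(a,u)\in W$ with $a\ne0$, choose a nonzero $z\perp u$. This shows that $W$ always contains a nonzero vector of the form $(0,u')$. Applying the maps twice more shows that $W$ contains $(1,0)$ and every $(0,z)$. So $W$ is the whole space.

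The cited result now gives a time $t_1$ with $\mathbb E\ln|\Psi_{t_1}w|\ge2$ for all unit vectors $w$.

**The nonlinear iteration.** Let $w_t$ now denote the first neuron of the SGD iterate $\theta_t$. One step maps $w$ to $A(\lambda\bar z)w+o(|w|)$ as $\theta\to\theta^*$, where $\bar z$ is evaluated at $\psi^*$. The finitely many values of $\Psi_{t_1}$ are invertible. Hence there is a bounded open neighborhood $U$ of $\theta^*$ such that
$$|w_{t_1}|\ge|\Psi_{t_1}w_0|/e\qquad\text{whenever }\theta_0\in U.$$

Let $\Psi^{(k)}$ be the linear product for the batches used between times $kt_1$ and $(k+1)t_1$. Put $Y_k=\ln(|\Psi^{(k)}w_{kt_1}|/|w_{kt_1}|)$, with $Y_k=2$ if $w_{kt_1}=0$. These variables are bounded and have conditional mean at least $2$. So $\sum_k(Y_k-1)=+\infty$ almost surely.

If $\theta_t$ eventually stays in $U$ and $w_t$ never vanishes, this forces $|w_{kt_1}|\to\infty$, which is impossible. That event therefore has probability zero. Countably many such neighborhoods cover all good points.

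It remains to exclude $w_t=0$ at a finite time. For a fixed batch sequence, the map $\theta_0\mapsto w_t$ is real analytic. It is not identically zero, since its derivative in $w_0$ at a good point is the invertible matrix $\Psi_t$. Its zero set is therefore Lebesgue-null. There are countably many finite batch sequences, so Theorem 1 follows. $\square$

**Proof of Corollary 1.** By Theorem 1, a trapping $\lambda$ satisfies $1-\eta<\lambda^2|\bar z|^2<1+\eta$ for some minibatch. Since $|\bar z|\le\max_i|y_ix_i|$, the first claim follows. These inequalities define at most $n^S\le e^K$ intervals, each of logarithmic length at most $2\eta$. As $\ln(1/\eta)\ge5K^7$, their total length is at most $\sqrt\eta$. $\square$

### A.6 Proof of Proposition 2

We construct an input law with finite support, rational probabilities, nonzero mean and $\gamma<0$. Repeating samples turns it into a dataset, and Lemma 1 then applies.

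For $d=1$, take inputs $\pm1$, with a rational probability slightly above $1/2$ on $+1$. The exponent is close to $\frac12\ln(1-\lambda^2)<0$.

Suppose that such a law has been constructed in $\mathbb R^k$, with $e_1$ in its support. In the rest of the proof, $C$ and $c$ denote positive constants that may depend on this law and on $\lambda$. Since $\gamma<0$, we have $\mathbb E\|\Psi_t\|^\beta<1$ for some $t$ and some $\beta\in(0,1]$. By submultiplicativity,
$$
\mathbb E\|\Psi_g\|^\beta\le Ce^{-cg}\qquad\text{for all }g\ge0. \tag{15}
$$

**A word that cancels a new coordinate.** The top-left entry of $A(\lambda e_1)^l$ is $M=\frac12[(1+\lambda)^l+(1-\lambda)^l]$. Choose $l$ with $M\ge\lambda^{-2}$, and put $s=1/(\lambda\sqrt M)\le1$. Let $R_\pm=A(\pm\lambda se_{k+1})$, and let $E$ be the projection onto the new coordinate of $u$. Direct multiplication gives
$$
ER_\pm E=E,\qquad ER_-A(\lambda e_1)^lR_+E=(1-\lambda^2s^2M)E=0. \tag{16}
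$$
For a large integer $T$, give each input $\pm se_{k+1}$ probability $1/(2T)$, and otherwise draw from the old law. The mean remains nonzero. Let $\Gamma$ be the product of $T$ steps under this law. It suffices to show that $\mathbb E\ln\|\Gamma\|<0$.

**The positive part.** The new samples divide the $T$ steps into gaps, possibly empty. The product over gap $i$ is $E+\Psi^{(i)}$, where $\Psi^{(i)}$ is a product for the old law, extended by zero on the new coordinate.

Expand $\Gamma$ over these sums. In each term, a factor $R_\pm$ between two factors $E$ can be removed by (16). Every other factor $R_\pm$ has norm at most $2$ and is adjacent to some $\Psi^{(i)}$. Thus
$$
\|\Gamma\|\le\prod_i\big(1+4\|\Psi^{(i)}\|\big).
$$
By (15) and $\ln(1+x)\le x^\beta/\beta$, a gap of length $g$ contributes at most $Ce^{-cg}$ to the expected logarithm of the right side. For each $g<T$, the expected number of gaps of length $g$ is at most $3/T$. There is at most one gap of length $T$. Hence
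$$\mathbb E\max(0,\ln\|\Gamma\|)\le C/T.$$

**The negative part.** Consider the event that:

- exactly two new samples occur, forming the word $R_-A(\lambda e_1)^lR_+$;
- both outer gaps have length at least $T/3$;
- the old products over both outer gaps have norm at most $e^{-cT}$.

There are at least $T/4$ admissible positions for the word, and each has probability at least $c/T^2$. For a small enough $c$, the last condition has conditional probability tending to one, by (15). The event therefore has probability at least $c/T$.

On this event, (16) gives $\|\Gamma\|\le Ce^{-cT}$. Combining the two parts,
$$
\mathbb E\ln\|\Gamma\|\le\frac CT-\frac cT\,(cT-C)<0
$$
for large $T$. This completes the induction. $\square$
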